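# Real Tensor Ring Approximation Can Be Ill-Posed on an Open Set: Lower Bounds for Block-Randomized Stochastic Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorems of Yu, Li and Zhou for two stochastic tensor ring (TR) methods, TR-BRSGD and TR-ScaledBRSGD, assume that the cores stay bounded. We show that genericity of the data does not justify this assumption. For order $N\ge3$, equal TR-ranks $R\ge2$ other than $3,5,7,9$, and mode sizes at least $R^2$, we construct an open set of real tensors with no best TR approximation. For $R\ge10$, coming within $\delta$ of the infimum requires cores of norm $\Omega(\delta^{-m/(2N)})$, where $m=2^{\lfloor R/2\rfloor-4}+1$. On this set, the expected objective gap of TR-BRSGD is not $O(t^{-2/m})$ for any initialization, unbiased sampling distribution, fixed batch size and deterministic Robbins–Monro schedule. The undamped scaled method, with uniform sampling, a safeguarded preconditioner and a start near the infimum, attains $O(t^{-1/3})$ on an event of high probability, while its cores diverge. Finally, no sequence that changes one core per iteration has gap $o(t^{-2})$ on this set, and the exponent $2$ is sharp.

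**Keywords** Tensor ring decomposition · Ill-posedness · Stochastic gradient descent · Scaled gradient descent · Lower bounds

**Mathematics Subject Classification** 15A69 · 68W20 · 90C26

## 1 Introduction

The tensor ring format [16] stores a tensor of size $I_1\times\cdots\times I_N$ as $N$ cores $\mathcal G_n\in\mathbb R^{R\times I_n\times R}$. We take all TR-ranks equal to $R$. Writing $\mathcal Y=(\mathcal G_1,\dots,\mathcal G_N)$ and $\mathbf G_n(i)$ for the lateral slices, the represented tensor has entries
$$\mathrm{TR}(\mathcal Y)(i_1,\dots,i_N)=\operatorname{Trace}\big(\mathbf G_1(i_1)\cdots\mathbf G_N(i_N)\big).$$
To fit a real data tensor $\mathcal X$, one minimizes
$$f(\mathcal Y)=\tfrac12\|\mathrm{TR}(\mathcal Y)-\mathcal X\|_F^2 .$$
We put $f^*=\inf f$ and call $\Delta(\mathcal Y)=f(\mathcal Y)-f^*$ the *gap*.

The standard algorithm is alternating least squares (TR-ALS) [16], which Malik and Becker [11] accelerated by sampling. Following work of Fu et al. [9] on CP decomposition, Yu, Li and Zhou [15] introduced TR-BRSGD, which updates one random core from a random batch of fibers. They also introduced TR-ScaledBRSGD, a preconditioned version modeled on [14]. Their two convergence theorems assume bounded cores and give no rates. Their experiments indicate that scaling helps on ill-conditioned data.

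Boundedness is a real restriction. Patel and Berahas [12] constructed objectives on which gradient descent with diminishing steps fails without it. For tensor rings, Landsberg, Qi and Ye [10] showed that the set of representable tensors need not be closed; see also [1, 5]. Hence $f$ has no minimizer for some $\mathcal X$. This difficulty is different from the spurious local minima found in [4].

One might hope that such tensors are exceptional. Over $\mathbb C$ they are: Qi, Michałek and Lim [13] proved that best tensor network approximations exist almost everywhere. Over $\mathbb R$, de Silva and Lim [6] found an open set of tensors with no best approximation of CP rank two. We know of no earlier example of this kind for tensor rings.

In this paper we construct one, under the following standing assumption.

> **Assumption A.** $N\ge3$, $R\ge2$, $R\notin\{3,5,7,9\}$, and $I_n\ge R^2$ for all $n$. Put $m=2^{\lfloor R/2\rfloor-4}+1$ if $R\ge10$, and $m=1$ if $R\in\{2,4,6,8\}$.

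On our open set the cores must grow at least like $\Delta^{-m/(2N)}$, so the exponent is exponential in the rank. As a consequence, the boundedness assumption fails with high probability for open sets of data and initial cores, with suitable Robbins–Monro steps. Moreover, TR-BRSGD has no polynomial rate for the gap with an exponent independent of $R$. Undamped scaling with a safeguarded preconditioner does have such a rate near the infimum. However, no method that changes one core at a time converges linearly on this set.

Several ingredients are known. Degenerations of a matrix algebra defined by integer weights satisfying the triangle inequality come from the theory of tiled orders [7]. The passage from a limit of tensors to a limit of unital algebras follows an idea of Bläser and Lysikov [3]. Repeated doubling is a standard way to obtain exponentially large parameters, and Franks and Reichenbach [8] proved exponential bounds of a similar nature for special instances of tensor scaling. The main new step is to find degenerations that real TR tensors can approach from one side only. This makes the lower bounds stable under perturbation of the data.

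Section 2 fixes notation and recalls the methods. Section 3 gives the construction and the results, Section 4 illustrates them, and Section 5 concludes. The proofs are in the Appendix.

## 2 Preliminaries

Unmarked norms are Frobenius norms, and $\|\mathcal Y\|^2=\sum_n\|\mathcal G_n\|^2$. We write $J_n=\prod_{k\ne n}I_k$ and $J=\max_nJ_n$. The letters $c,C$ denote positive constants that may change from line to line and may depend on $N$, $R$ and the $I_n$.

**Definition 2.1 (Subchain matrix).** Let $\mathcal T=\mathrm{TR}(\mathcal Y)$. Its mode-$n$ unfolding factors as
$$\mathbf T_{[n]}=\mathbf G_{n(2)}\mathbf A_n^\top .$$
The rows of $\mathbf G_{n(2)}\in\mathbb R^{I_n\times R^2}$ are the vectorized slices of $\mathcal G_n$. The rows $\mathbf a_j$ of the *subchain matrix* $\mathbf A_n\in\mathbb R^{J_n\times R^2}$ list the entries of the products $\mathbf G_{n+1}(i_{n+1})\cdots\mathbf G_{n-1}(i_{n-1})$, with modes read cyclically. We put
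$$\mathbf H_n=\mathbf A_n^\top\mathbf A_n,\qquad L(\mathcal Y)=\max_n\|\mathbf A_n\|^2\le\|\mathcal Y\|^{2N-2}.$$

**Definition 2.2 (Basis and gauge changes).** Regard a core as the linear map $G_n(x)=\sum_ix_i\mathbf G_n(i)$, and a tensor as a multilinear form. A *basis change* $g=(g_1,\dots,g_N)\in\prod_n\mathrm{GL}(I_n,\mathbb R)$ acts by
$$(g\cdot\mathcal T)(x_1,\dots,x_N)=\mathcal T(g_1^\top x_1,\dots,g_N^\top x_N),$$
and replaces the cores by $G_n(g_n^\top\,\cdot)$. A *gauge change* replaces $G_n(x)$ by $\mathbf U_nG_n(x)\mathbf U_{n+1}^{-1}$, where the $\mathbf U_n$ are real and invertible and $\mathbf U_{N+1}=\mathbf U_1$. It does not alter the tensor.

We now recall the methods of [15]. Let $\mathbf r_j$ be the columns of $\mathbf T_{[n]}-\mathbf X_{[n]}$, so that the gradient for core $n$ is $\nabla_nf=\sum_j\mathbf r_j\mathbf a_j$. An iteration draws a uniform mode $n$ and then $B$ independent indices $j_1,\dots,j_B$ from a distribution $q$. It forms
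$$\mathfrak g=\frac1B\sum_{l=1}^B\frac{\mathbf r_{j_l}\mathbf a_{j_l}}{q_{j_l}} .$$
We allow any $q$ that depends on the past and on $n$ and has $q_j>0$ whenever $\mathbf r_j\mathbf a_j\ne0$. Then $\mathfrak g$ is unbiased. This covers the uniform, leverage-based, Euclidean-based and minimum-variance distributions of [15]. (The estimator displayed there has an extra factor $1/J_n$; we use the unbiased normalization.) The updates are
$$\mathbf G_{n(2)}\leftarrow\mathbf G_{n(2)}-\alpha_t\,\mathfrak g\qquad\text{(TR-BRSGD)},$$
$$\mathbf G_{n(2)}\leftarrow\mathbf G_{n(2)}-\alpha_t\,\mathfrak g\,(\mathfrak h+\lambda_t\mathbf I)^{-1}\qquad\text{(TR-ScaledBRSGD)},$$
where $\mathfrak h$ estimates $\mathbf H_n$ and $\lambda_t\ge0$ is a damping parameter.

A sampled $\mathfrak h$ is singular with positive probability, so some safeguard is needed. We call $\mathfrak h$ *safeguarded* if, given the past and $n$, it is independent of the gradient batch and satisfies
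$$\tfrac12\mathbf H_n\preceq\mathfrak h\preceq2\mathbf H_n .$$
The exact matrix $\mathbf H_n$ qualifies. So does an independently sampled one that is replaced by $\mathbf H_n$ when these inequalities fail.

The steps $\alpha_t>0$ are deterministic. They satisfy the *Robbins–Monro rule* if $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. In the AdaGrad variant of [15], an entry with search direction $p_t$ moves instead by $\eta p_t/(b+\sum_{u\le t}p_u^2)^{1/2+\epsilon}$, where either $b,\epsilon>0$ or $b=\epsilon=0$. We write $\mathcal Y^t$, $\mathcal T^t$ and $\Delta_t$ for the cores, tensor and gap after $t$ iterations, and $\mathbb E_t$ for the expectation given this history.

## 3 Main Results

Assumption A is in force throughout.

### 3.1 An open set of ill-posed problems

We begin with integer weights $w(a,b)$ on pairs from a set $V$ of $R$ elements. Their *slacks* are
$$\sigma(a,b,d)=w(a,b)+w(b,d)-w(a,d).$$

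**Lemma 3.1 (Rigid weights).** *Let $R\ge10$ and $V=\{0,\dots,R-1\}$. There is $w:V^2\to\{0,\dots,2m\}$ with $w(a,a)=0$ and the following properties.*

1. *All slacks are nonnegative and none equals $1$. Moreover, $\sigma(0,1,0)=2$ and $\sigma(0,R-1,0)=2m$.*
2. *Let $\Gamma$ be an abelian group. Suppose that $z:V^2\to\Gamma$ satisfies $z(a,b)+z(b,d)=z(a,d)$ whenever $\sigma(a,b,d)=0$. Then there are $s\in\Gamma$ and $\pi_a\in\Gamma$ such that $z(a,b)=w(a,b)s+\pi_b-\pi_a$ for all $a,b$.*

The construction has two cases.

- **Case I ($R\ge10$).** Take $V$ and $w$ from Lemma 3.1, and let $(v_a)_{a\in V}$ be the standard basis of $\mathbb R^R$.
- **Case II ($R=2,4,6,8$).** Take $V=\{\pm1,\dots,\pm R/2\}$. Let $w(a,b)=1$ if $ab<0$, and $w(a,b)=0$ otherwise. All slacks are $0$ or $2$. Let $(v_a)$ be an orthonormal basis of $\mathbb C^R$ with $v_{-a}=\overline{v_a}$.

Put $\mathsf M=\mathbb R^{R\times R}$ and $E_{ab}=v_av_b^*$. For real $s\ne0$, define
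$$\phi_s(E_{ab})=s^{w(a,b)}E_{ab}.$$
In both cases $\phi_s$ restricts to a real self-adjoint operator on $\mathsf M$. Identify $\mathbb R^{I_n}$ with $\mathsf M\oplus\mathbb R^{I_n-R^2}$. Let $\mathcal Y(s)$ be the cores that vanish on the second summand and are given on $\mathsf M$ by
$$G_n(x)=\phi_s(x)\quad(n<N),\qquad G_N(x)=\big(\phi_s^{-1}(x)\big)^\top .$$

**Lemma 3.2 (The curve).** *The tensor $\mathcal S(s)=\mathrm{TR}(\mathcal Y(s))$ is a polynomial in $s$ of the form*
$$\mathcal S(s)=\mathcal S+s^2\mathcal W+O(|s|^3),\qquad\mathcal W\ne0 .$$
*For every $n$, $\operatorname{rank}\mathbf S_{[n]}=R^2$ and $\mathbf W_{[n]}\mathbf S_{[n]}^\top=0$.*

Thus the curve leaves $\mathcal S$ in the direction $+\mathcal W$ for both signs of $s$. The next lemma says that there is essentially no other way to approach $\mathcal S$.

**Lemma 3.3 (Normal form).** *For every $\varepsilon>0$ there is a neighborhood of $\mathcal S$ with the following property. If $\mathrm{TR}(\mathcal Y)$ lies in it, then $\mathcal Y$ is a gauge change of $g\cdot\mathcal Y(s)$ for some $0<|s|<\varepsilon$ and $\|g-\mathrm{id}\|<\varepsilon$.*

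We therefore place the data on the other side, near a rotated copy of $\mathcal S-\kappa\mathcal W$ for a small $\kappa>0$. To describe the resulting objective, put
$$\gamma(\mathcal T)^2=\sum_n\big\|(\mathbf T_{[n]}-\mathbf X_{[n]})\mathbf T_{[n]}^\top\big\|^2,\qquad\Psi(\mathcal Y)=\sum_n\log\det\big(\mathbf G_{n(2)}^\top\mathbf G_{n(2)}\big).$$

**Lemma 3.4 (Estimates near the infimum).** *There are a nonempty bounded open set $\mathcal U\subset\mathbb R^{I_1\times\cdots\times I_N}$ and constants $\Delta_*,D,c,C>0$ such that the following holds for every $\mathcal X\in\mathcal U$. Let $\mathcal Y,\mathcal Y'$ be cores with gaps $\Delta,\Delta'\le\Delta_*$ and tensors $\mathcal T,\mathcal T'$.*

- *(a) Each $\mathbf T_{[n]}$ has exactly $R^2$ nonzero singular values, all in $[c,C]$. Every entry of $\mathcal T-\mathcal X$ has absolute value in $[c,C]$.*
- *(b) $\Delta\ge c\,L(\mathcal Y)^{-N/((N-1)m)}$.*
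- *(c) $\Delta\le C\gamma(\mathcal T)$.*
- *(d) $\|\mathcal T-\mathcal T'\|^2\le C(\Delta+\Delta')$.*
- *(e) $\Psi(\mathcal Y)\le D\log\Delta+C$.*
- *(f) There is a basis change $g^*$, depending on $\mathcal X$ and of norm at most $C$, such that $\Delta\big(g^*g\cdot\mathcal Y(s)\big)\le C(s^2+\|g-\mathrm{id}\|^2)$ whenever $0<|s|\le1$ and $\|g-\mathrm{id}\|\le1/2$.*

From now on, $\mathcal U$ and $\Delta_*$ are those of Lemma 3.4.

**Theorem 3.1.** *Under Assumption A, for every $\mathcal X\in\mathcal U$ and $\rho\ge1$,*
$$c\,\rho^{-2N/m}\le\min_{\|\mathcal Y\|\le\rho}\Delta(\mathcal Y)\le C\rho^{-N/m}.$$
*In particular, $\mathcal X$ has no best TR approximation. Moreover, $f$ has no stationary point with gap at most $\Delta_*$.*

A Gaussian tensor of these sizes therefore has no best TR approximation with positive probability.

*Remark 3.1.* A singly exponential exponent is the worst possible. For an arbitrary $\mathcal X$, let $P=R^2\sum_nI_n$ be the number of parameters. By quantifier elimination [2, Chapter 14], the set
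$$\{(\rho,\delta):\ \exists\,\mathcal Y,\ \|\mathcal Y\|^2\le\rho^2,\ \Delta(\mathcal Y)\le\delta\}$$
is described by polynomials of degree $(2N)^{O(P)}$. For large $\rho$, the graph of $\rho\mapsto\min_{\|\mathcal Y\|\le\rho}\Delta$ thus lies on a plane curve of such a degree. This function tends to zero, so its Puiseux expansion shows that it is $O(\rho^{-\beta})$ with $\beta\ge(2N)^{-O(P)}$. For fixed $N$ and $I_n=R^2$, the worst reciprocal exponent lies between $2^{\Omega(R)}$ and $2^{O(R^4)}$.

### 3.2 Failure of the boundedness assumption

By Theorem 3.1, every run whose objective tends to $f^*$ is unbounded. Both methods of [15] produce such runs.

**Theorem 3.2.** *Let $\mathcal X\in\mathcal U$, $0<\varepsilon<1$ and $\Delta_0<\varepsilon\Delta_*$. Use uniform sampling, any batch size, and one of the following methods:*

1. *TR-BRSGD with $\alpha_t=\theta/(t+1)$;*
2. *TR-ScaledBRSGD with safeguarded $\mathfrak h$, $\lambda_t=0$ and $\alpha_t=\theta\bar\alpha_t$, where $(\bar\alpha_t)$ is any Robbins–Monro sequence.*

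*For all sufficiently small $\theta>0$, there is an event $\mathcal E$ of probability at least $1-\varepsilon$ on which $\Delta_t\to0$ and $\|\mathcal Y^t\|\to\infty$. For the second method with $\bar\alpha_t=(t+1)^{-2/3}$, we also have*
$$\mathbb E[\Delta_t\mathbf 1_{\mathcal E}]=O(t^{-1/3}).$$

### 3.3 Lower bounds for the unscaled, adaptive and damped methods

The exponent $1/3$ above does not depend on the rank. The following variants admit no such exponent.

**Theorem 3.3.** *Let $\mathcal X\in\mathcal U$, and let the initial cores be arbitrary.*

1. *For TR-BRSGD with any sampling distribution allowed in Section 2, any batch size $B$ and any deterministic steps,*
$$\mathbb E[\Delta_t+\Delta_{t+1}]\ge c\,\min\{1,\alpha_t^2/B\}^{3/(4m)}\qquad\text{for all }t.$$
*If $\sum\alpha_t=\infty$, then $\limsup_t t^{2/m}\,\mathbb E\Delta_t=\infty$. If in addition the sampling is uniform, then $\limsup_t t^{2/m}\Delta_t=\infty$ almost surely.*
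2. *For the AdaGrad variant of either method, every run satisfies $\liminf_t t^{2N/m}\Delta_t>0$.*
3. *Consider TR-ScaledBRSGD with uniform sampling, safeguarded $\mathfrak h$, bounded steps and damping $\lambda_t\ge\lambda(t+1)^{-\beta}$, where $\lambda>0$ and $\beta\ge0$. Every run with bounded objective values satisfies $\liminf_t t^{(2+\beta)N/m}\Delta_t>0$.*

*Remark 3.2.* Part 1 includes the minimum-variance distribution of [15]. Its proof looks at a single step from arbitrary cores. It therefore remains valid if the cores are rebalanced by gauge changes between iterations.

### 3.4 The limit of one-core updates

The last theorem bounds what any further improvement of the preconditioner, the sampling or the steps can achieve.

**Theorem 3.4.** *Let $\mathcal X\in\mathcal U$.*

1. *Every sequence $(\mathcal Y^t)$ in which consecutive terms differ in at most one core satisfies $\limsup_t t^2\Delta_t\ge c$. Some such sequence satisfies $\Delta_t=O(t^{-2})$.*
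2. *Every run of TR-ALS, with $t$ counting core updates, satisfies $\limsup_t t\Delta_t\ge c$. If $\Delta_0\le\Delta_*$, it also satisfies $\Delta_t=O(t^{-1})$.*

The sequence attaining $t^{-2}$ is built from the limiting tensor. It proves sharpness but is not a practical algorithm.

## 4 Examples

The examples in this section are analytic; no numerical experiments are reported.

*The smallest case.* Let $N=3$, $R=2$ and $I_n=4$. Then $\mathcal S(s)$ is the multiplication table of the real algebra generated by $x,y$ with
$$x^2=-1,\qquad y^2=s^2,\qquad xy=-yx .$$
For $s\neq0$ this is the algebra of $2\times2$ matrices. The tensor $\mathcal S-\kappa\mathcal W$ has $y^2=-\kappa$ and is a multiplication table of the quaternions. For small $\kappa$, no sufficiently close $4\times4\times4$ tensor has a best approximation with TR-ranks $(2,2,2)$.

*The effect of scaling.* Take $\alpha_t=\theta(t+1)^{-p}$ with $1/2<p\le1$. By Theorem 3.3, TR-BRSGD needs $\Omega(\delta^{-2m/3})$ iterations before its expected gap is at most $\delta$ at two consecutive times.

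| $R$ | $m$ | TR-BRSGD, any start | Scaled method, as in Theorem 3.2 |
|---|---|---|---|
| 20 | 65 | $\Omega(\delta^{-43})$ | $O(\delta^{-3})$ |
| 30 | 2049 | $\Omega(\delta^{-1366})$ | $O(\delta^{-3})$ |
| 40 | 65537 | $\Omega(\delta^{-43691})$ | $O(\delta^{-3})$ |

## 5 Concluding Remarks

Under Assumption A, real TR approximation is ill-posed on an open set. The boundedness assumption in [15] therefore excludes successful runs on a set of data of positive measure. On this set, scaling changes the exponent of the convergence rate by a factor exponential in the rank.

Our bounds are asymptotic, and we do not estimate the constants or the measure of $\mathcal U$. The ranks $3,5,7,9$, unequal TR-ranks, and mode sizes below $R^2$ remain open. It would also be useful to find a practical one-core method with rate $t^{-2}$ on $\mathcal U$.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.1

Put $k=\lfloor R/2\rfloor-4\ge1$, so that $m=2^k+1$, and put $\ell=2k+3\le R-5$. All intervals below are closed real intervals with endpoints in $V$. Consider the following *tiles*.

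| Tile | Price |
|---|---|
| $[0,2]$ | $2$ |
| $A_j=[1,2j+3]$, for $0\le j\le k$ | $2^{j+1}$ |
| $B_j=[2j+2,2j+4]$, for $0\le j<k$ | $2^{j+1}$ |
| $C_1=[R-4,R-2]$ and $C_2=[R-3,R-1]$ | $m$ each |
| $\Omega=[0,R-1]$ | $2m$ |

Let $\mu(P)$ be the least total price of tiles covering the interval $P$, with $\mu=0$ on points. We call this the *cost* of $P$. It is monotone, subadditive and at most $2m$. Define
$$w(a,b)=\mu([b,a])\quad(a>b),\qquad w(a,b)=0\quad(a\le b).$$

We need the following costs.

- The intervals $[0,1]$, $[1,2]$ and $[0,2]$ cost $2$, the smallest price.
- Every tile containing $[2j+2,2j+3]$, where $0\le j\le k$, has price at least $2^{j+1}$. So this segment costs $2^{j+1}$, as do $A_j$ and, for $j<k$, $B_j$.
- We have $\mu([1,2j+2])=2^{j+1}$ for $0\le j\le k$. Indeed, $A_j$ gives the upper bound. For the lower bound use induction. A cover of $[1,2j+4]$ either uses a tile of price at least $2^{j+2}$, or uses $B_j$ and covers $[1,2j+2]$ by other tiles.
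- Without $\Omega$, a cover of $[0,\ell]$ needs both $[0,2]$ and $A_k$. Hence $\mu([0,\ell])=2m$.
- Likewise, $\mu([R-4,R-1])=2m$. Its proper subintervals of positive length cost $m$.
- A unit segment of $[\ell,R-4]$ lies only in $\Omega$. Every interval containing such a segment costs $2m$.

*Part 1.* Three points of $V$ span an interval $P$, which the middle point splits into $P_1$ and $P_2$. The slacks of their six orderings are
$$0,\quad\mu(P_1),\quad\mu(P_2),\quad\mu(P)-\mu(P_1),\quad\mu(P)-\mu(P_2),\quad\mu(P_1)+\mu(P_2)-\mu(P).\tag{A.1}$$
These are nonnegative. They are even if $P\subset[0,\ell]$, and multiples of $m$ if $P\subset[R-4,R-1]$.

In the remaining case, if $P$ is not a point, one of its parts contains a unit segment of $[\ell,R-4]$. Say this part is $P_1$. Then $\mu(P_1)=\mu(P)=2m$, and the slacks are among $0$, $2m$, $\mu(P_2)$ and $2m-\mu(P_2)$. Every cost is even or equal to $m\ge3$, so no slack equals $1$. Finally, $\sigma(0,1,0)=\mu([0,1])=2$ and $\sigma(0,R-1,0)=\mu(\Omega)=2m$.

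*Part 2.* Put $\pi_a=z(0,a)$ and subtract $\pi_b-\pi_a$ from $z(a,b)$. Increasing triples have slack zero, so now $z(a,b)=0$ for $a\le b$. Write $z(P)=z(\max P,\min P)$. The last three slacks in (A.1) give two rules.

- If $P'\subset P$ and $\mu(P')=\mu(P)$, then $z(P')=z(P)$. To see this, move one endpoint at a time.
- If $P$ splits into $P_1,P_2$ with $\mu(P)=\mu(P_1)+\mu(P_2)$, then $z(P)=z(P_1)+z(P_2)$.

Let $x=z([1,2])$. The first rule gives $z([0,2])=z([0,1])=x$, as well as
$$z(A_j)=z([1,2j+2])\quad(j\le k),\qquad z(B_j)=z([2j+2,2j+3])=z(A_j)\quad(j<k).$$
The second rule gives $z([1,2j+4])=z([1,2j+2])+z(B_j)$. Hence $z(A_j)=z(B_j)=2^jx$, and
$$z(\Omega)=z([0,\ell])=z([0,1])+z(A_k)=mx.$$

Similarly, all proper subintervals of $[R-4,R-1]$ of positive length have one common value $y$, and $z(\Omega)=z([R-4,R-1])=2y$. Thus $mx=2y$. The element $s=y-2^{k-1}x$ satisfies $2s=x$ and $ms=y$. Therefore $z(P)=\mu(P)s$ for every tile $P$.

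For a general $P$, take a cheapest cover. Split $P$ into consecutive intervals lying in distinct tiles of this cover. By subadditivity and optimality, each piece costs as much as its tile, and the costs of consecutive pieces add. The two rules then give $z(P)=\mu(P)s$. ∎

### A.2 Proof of Lemma 3.2

The padded slices vanish, so we may ignore them. Use the orthonormal basis $(E_{ab})$ in the modes $n<N$ and $(\overline{E_{ab}})$ in mode $N$, complexifying in Case II. The slices become $s^{w(a,b)}E_{ab}$ and $s^{-w(a,b)}E_{ba}$, respectively. The nonzero entries of $\mathcal S(s)$ are then at the positions
$$\big((a_1,a_2),(a_2,a_3),\dots,(a_{N-1},a_N),(a_1,a_N)\big).$$
Such an entry is a power of $s$ with exponent
$$\sum_{i=1}^{N-1}w(a_i,a_{i+1})-w(a_1,a_N)=\sum_{i=2}^{N-1}\sigma(a_1,a_i,a_{i+1}).$$
These exponents are nonnegative integers, none is $1$, and some are $2$. This proves the expansion.

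Any $N-1$ of the index pairs determine the remaining one. So each fiber has at most one nonzero entry, and no fiber is nonzero in both $\mathcal S$ and $\mathcal W$. Hence $\mathbf W_{[n]}\mathbf S_{[n]}^*=0$. This identity is preserved by unitary basis changes, so it also holds in the original real basis.

Finally, let $n<N$. Substituting $\mathbf I$ for all arguments except the $n$th and the $N$th turns $\mathcal S(s)$, and hence $\mathcal S$, into $\langle x_n,x_N\rangle$. All the unfoldings therefore have rank $R^2$. ∎

### A.3 Proof of Lemma 3.3

Consider any sequence of cores with $\mathcal T=\mathrm{TR}(\mathcal Y)\to\mathcal S$; we suppress the sequence index. It suffices to transform all but finitely many terms into $\mathcal Y(s)$ with $s\to0$, using gauge changes and basis changes that tend to the identity. Both operations preserve $\mathcal T\to\mathcal S$.

*Step 1: remove the padded slices.* The first $R^2$ rows of $\mathbf T_{[n]}$ converge to independent rows, and the others tend to zero. The rank is at most $R^2$. So the other rows are combinations of the first $R^2$, with coefficients tending to zero. The matrix $\mathbf A_n$ has full column rank, so the same relations hold among the slices of $\mathcal G_n$. Subtracting these combinations, we may assume that $I_n=R^2$ and that each $G_n:\mathsf M\to\mathsf M$ is invertible.

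*Step 2: pass to an algebra.* Define $\phi:\mathsf M\to\mathsf M$ by $\operatorname{Trace}(\phi(y)G_N(x))=\langle y,x\rangle$, updating it whenever $G_N$ changes. Then
$$\mathcal T(x_1,\dots,x_N)=\big\langle\phi^{-1}\big(G_1(x_1)\cdots G_{N-1}(x_{N-1})\big),\,x_N\big\rangle .$$
For $n<N$, put
$$K_n(x)=\phi^{-1}\big(G_1(\mathbf I)\cdots G_{n-1}(\mathbf I)\,G_n(x)\,G_{n+1}(\mathbf I)\cdots G_{N-1}(\mathbf I)\big).$$
This operator depends only on $\mathcal T$, and it tends to the identity by the last paragraph of A.2. Surjectivity of $K_1$ and $K_2$ implies that $G_n(\mathbf I)$ is invertible for every $n<N$.

The gauge change with $\mathbf U_n=G_1(\mathbf I)\cdots G_{n-1}(\mathbf I)$, $1\le n\le N$, makes $G_n(\mathbf I)=\mathbf I$ for $n<N$. Now $G_n=\phi K_n$, and $e:=\phi^{-1}(\mathbf I)=K_1(\mathbf I)\to\mathbf I$. Replacing $G_n$ by $G_nK_n^{-1}$, we obtain $G_1=\dots=G_{N-1}=\phi$.

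The product $x\circ y=\phi^{-1}(\phi(x)\phi(y))$ satisfies $\langle x\circ y,x'\rangle=\mathcal T(x,y,e,\dots,e,x')$. It therefore converges to the product $*$ with
$$E_{ab}*E_{bd}=E_{ad}\quad\text{if }\sigma(a,b,d)=0,$$
in which all other products of basis elements vanish.

Conjugating the values of $\phi$ by a real matrix is a gauge change. Replacing $\phi$ by $\phi u$, with $u$ real and $u\to\mathrm{id}$, is a basis change tending to the identity. It remains to reach $\phi=\phi_s$ by these two operations.

*Step 3: diagonalize.* Let $h=\sum_aaE_{aa}$ in Case I and $h=\sum_a\mathrm i\,aE_{aa}$ in Case II. In both cases $h$ is real with simple eigenvalues, and $h*x=hx$ and $x*h=xh$.

The operator $x\mapsto h\circ x$ is similar to left multiplication by $\phi(h)$. Its characteristic polynomial is the $R$th power of that of $\phi(h)$. Hence the eigenvalues of $\phi(h)$ converge to those of $h$. They are eventually simple, and they are real in Case I and form conjugate pairs in Case II. After a real conjugation, $\phi(h)$ is diagonal in the basis $(v_a)$ and tends to $h$.

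The spectral projectors of $x\mapsto h\circ x$ and $x\mapsto x\circ h$ converge to the maps $x\mapsto E_{aa}x$ and $x\mapsto xE_{bb}$. Define $u(E_{ab})$ by applying to $E_{ab}$ the $a$th projector of the first operator and the $b$th projector of the second. Then $u\to\mathrm{id}$, and $\phi(u(E_{ab}))$ is a multiple of $E_{ab}$. In Case II, complex conjugation exchanges the projectors with indices $a$ and $-a$, so $u$ is real.

Replacing $\phi$ by $\phi u$, we get $\phi(E_{ab})=z_{ab}E_{ab}$ with $z_{ab}\ne0$. Since $\circ$ still converges to $*$,
$$\frac{z_{ab}z_{bd}}{z_{ad}}\longrightarrow\begin{cases}1,&\sigma(a,b,d)=0,\\0,&\sigma(a,b,d)>0.\end{cases}\tag{A.2}$$
In particular, $z_{aa}\to1$.

*Step 4 in Case I.* Apply Lemma 3.1 to the multiplicative group of sequences of nonzero reals, modulo the sequences tending to $1$. This gives **real** nonzero sequences $s$ and $\pi_a$ with
$$z_{ab}=(1+o(1))\,s^{w(a,b)}\pi_b/\pi_a .$$
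A diagonal conjugation removes the $\pi_a$, and a map $u\to\mathrm{id}$ removes the factors $1+o(1)$. So $\phi=\phi_s$. Applying (A.2) to the triple $(0,1,0)$ shows that $s^2\to0$.

*Step 4 in Case II.* Since $\phi$ is real, $z_{-a,-b}=\overline{z_{ab}}$. If $\pi_{-a}=\overline{\pi_a}\neq0$, the matrix $\sum_a\pi_aE_{aa}$ is real, and conjugation by it multiplies $z_{ab}$ by $\pi_a/\pi_b$. Choose $\pi_1$ to make $z_{1,-1}$ a positive number $s$. For $a>1$, choose $\pi_a$ to make $z_{1a}=1$.

By (A.2) and conjugate symmetry, $z_{ab}\to1$ whenever $ab>0$. For $a,b>0$,
$$z_{a,-b}=(1+o(1))\,z_{a1}z_{1,-1}z_{-1,-b}=(1+o(1))\,s,$$
and the same holds for $z_{-a,b}$. A real map $u\to\mathrm{id}$ now gives $\phi=\phi_s$. Applying (A.2) to $(1,-1,1)$ shows that $s^2\to0$. ∎

### A.4 Proof of Lemma 3.4

Let $Z$ be the closure of the set of TR tensors, and put $F(\mathcal T)=\frac12\|\mathcal T-\mathcal X\|^2$. Then $f^*=\min_ZF$, and $g\cdot\mathcal S\in Z$ for every $g$. Note that $\gamma(\mathcal T)$ is the norm of the gradient of $g\mapsto F(g\cdot\mathcal T)$ at the identity.

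The map $g\mapsto g\cdot\mathcal S$ has constant rank. Near the identity we can therefore write
$$g\cdot\mathcal S=\psi(\xi(g)),$$
where $\xi$ is a submersion with $\xi(\mathrm{id})=0$, and $\psi$ smoothly embeds a ball into the orbit of $\mathcal S$. For $\mathcal X=\mathcal S$, the Hessian of $F\circ\psi$ at $0$ is positive definite. Shrink the ball so that $F\circ\psi$ is uniformly strongly convex on it for all $\mathcal X$ in a neighborhood of $\mathcal S$.

*Step 1: a unique nearest point.* By Lemma 3.2, $\mathcal W$ is orthogonal to the tangent space of the orbit at $\mathcal S$. So for $g$ near the identity,
$$|\langle g\cdot\mathcal S-\mathcal S,\mathcal W\rangle|\le C\|g\cdot\mathcal S-\mathcal S\|^2 .$$
By Lemma 3.3, a TR tensor near $\mathcal S$ has the form $\mathcal T=g\cdot\mathcal S+s^2g\cdot\mathcal W+O(|s|^3)$, with $s$ small and $g$ near the identity. Hence
$$\langle\mathcal T-\mathcal S,\mathcal W\rangle\ge-C\|\mathcal T-\mathcal S\|^2-Cs^4+\tfrac12s^2\|\mathcal W\|^2\ge-C\|\mathcal T-\mathcal S\|^2 .\tag{A.3}$$
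By continuity, the outer inequality holds for all $\mathcal T\in Z$ near $\mathcal S$.

Let $\mathcal X_0=\mathcal S-\kappa\mathcal W$. If $\mathcal T\in Z$ is at least as close to $\mathcal X_0$ as $\mathcal S$ is, then
$$\|\mathcal T-\mathcal S\|\le2\kappa\|\mathcal W\|,\qquad\|\mathcal T-\mathcal S\|^2+2\kappa\langle\mathcal T-\mathcal S,\mathcal W\rangle\le0 .$$
For small $\kappa>0$, (A.3) forces $\mathcal T=\mathcal S$. Fix such a $\kappa$, small enough that $\mathcal X_0$ lies in the neighborhood where strong convexity holds.

If $\mathcal X\to\mathcal X_0$ and $\Delta(\mathcal Y)\to0$, compactness and uniqueness give $\mathrm{TR}(\mathcal Y)\to\mathcal S$. Let $\mathcal U$ be a small ball about $\mathcal X_0$ and let $\Delta_*$ be small. Then every $\mathcal Y$ with $\Delta\le\Delta_*$ is a gauge change of $g\cdot\mathcal Y(s)$, with $|s|$ and $\|g-\mathrm{id}\|$ as small as we wish. In particular, $\mathcal T$ is close to $\mathcal S$ and $\mathcal T-\mathcal X$ is close to $\kappa\mathcal W$. This proves the claim on singular values in (a). The claim on entries is arranged in Step 6.

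*Step 2: the gap controls $s$.* For all sufficiently small $|s|$ and $\|g-\mathrm{id}\|$,
$$s\frac{d}{ds}F\big(g\cdot\mathcal S(s)\big)=\big\langle g\cdot\mathcal S(s)-\mathcal X,\ 2s^2g\cdot\mathcal W+O(|s|^3)\big\rangle\in[cs^2,Cs^2].\tag{A.4}$$
Integrating and using $F(g\cdot\mathcal S)\ge f^*$, we obtain
$$cs^2\le F(\mathcal T)-F(g\cdot\mathcal S)\le Cs^2,\qquad s^2\le C\Delta .\tag{A.5}$$

Along a minimizing sequence, $s\to0$, and a subsequence of the $g$ converges to some $g^*$ near the identity. Thus $F(g^*\cdot\mathcal S)=f^*$. The smooth function $g\mapsto F(g^*g\cdot\mathcal S)$ is minimal at the identity, and $\mathcal S(s)-\mathcal S=O(s^2)$. This proves (f).

*Step 3: proof of (b).* Choose $(a,b)=(0,R-1)$ in Case I and $(a,b)=(1,-1)$ in Case II. The matrix $y=E_{ab}+E_{ba}$ is real, and
$$\big(\phi_s^{-1}(y)\big)^2=s^{-2m}(E_{aa}+E_{bb}).$$
Put $x_n=g_n^{-\top}\mathbf I$ for $n<N$ and $x_N=g_N^{-\top}y$. These vectors are bounded. A gauge change only conjugates the product $G_1(x_1)\cdots G_N(x_N)$, so
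$$\operatorname{Trace}\Big[\big(G_1(x_1)\cdots G_N(x_N)\big)^{2(N-1)}\Big]=2s^{-2m(N-1)} .$$
Split the $2N(N-1)$ factors into $2N$ consecutive groups of $N-1$. The entries of each group form a bounded linear combination of the rows of some $\mathbf A_n$. Each group therefore has norm at most $C\sqrt L$. It follows that $s^{-2m(N-1)}\le CL^N$, and (b) follows from (A.5).

*Step 4: proof of (c) and (d).* Since $\phi_{\tau s}=\phi_s\phi_\tau$, we have $\mathcal S(\tau s)=g_\tau\cdot\mathcal S(s)$. Here $g_\tau=(\phi_\tau,\dots,\phi_\tau,\phi_\tau^{-1})$, extended by the identity on the padded coordinates. The left side of (A.4) is thus the derivative of $F(gg_\tau g^{-1}\cdot\mathcal T)$ at $\tau=1$. Hence
$$s^2\le C\gamma(\mathcal T).$$
The function $\gamma$ is Lipschitz on bounded sets, so $\gamma(g\cdot\mathcal S)\le\gamma(\mathcal T)+Cs^2\le C\gamma(\mathcal T)$. The minimum of $F\circ\psi$ is $f^*$, and $\xi$ is a submersion. Strong convexity therefore gives
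$$F(g\cdot\mathcal S)-f^*\le C\|\nabla(F\circ\psi)(\xi(g))\|^2\le C\gamma(g\cdot\mathcal S)^2 .$$
Together with (A.5) and the boundedness of $\gamma(\mathcal T)$, this proves (c).

Strong convexity also gives $\|g\cdot\mathcal S-g^*\cdot\mathcal S\|^2\le C(F(g\cdot\mathcal S)-f^*)\le C\Delta$. Since $\|\mathcal T-g\cdot\mathcal S\|\le Cs^2\le C\Delta$, we get $\|\mathcal T-g^*\cdot\mathcal S\|^2\le C\Delta$. This proves (d).

*Step 5: proof of (e).* The map $x\mapsto\mathbf U_nx\mathbf U_{n+1}^{-1}$ has determinant $(\det\mathbf U_n/\det\mathbf U_{n+1})^R$. These determinants multiply to one, so $\Psi$ is gauge invariant. A basis change near the identity alters $\Psi$ by a bounded amount. Consequently,
$$\Psi(\mathcal Y)=D\log s^2+O(1),\qquad D=(N-2)\sum_{a,b}w(a,b)>0 .$$
Now (e) follows from (A.5).

*Step 6: rotation.* For $Q\in\prod_n\mathrm{SO}(I_n)$, each entry of $Q\cdot\mathcal W$ is the value of $\mathcal W$ on one row of each $Q_n$. It is a nonzero analytic function on a connected manifold. So there is a $Q$ for which all entries of $Q\cdot\mathcal W$ are nonzero.

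After shrinking $\mathcal U$ and $\Delta_*$, all entries of $Q\cdot(\mathcal T-\mathcal X)$ are bounded away from zero. Replace $\mathcal U$ by $Q\cdot\mathcal U$ and $g^*$ by $Qg^*$. This completes (a). The other assertions are invariant under orthogonal basis changes. ∎

### A.5 Proof of Theorem 3.1

Lemma 3.4(b) covers cores with $\Delta\le\Delta_*$. After decreasing $c$, we get for **all** cores
$$\Delta(\mathcal Y)\ge c\,(1+L(\mathcal Y))^{-N/((N-1)m)}\ge c\,(1+\|\mathcal Y\|)^{-2N/m}.\tag{A.6}$$
This proves the lower bound and shows that $f^*$ is not attained.

For $0<s\le1$, the cores $g^*\cdot\mathcal Y(s)$ have gap at most $Cs^2$ by (f). The first $N-1$ cores are bounded, and the last has norm $O(s^{-2m})$. Rescaling them by scalars with product one gives total norm $O(s^{-2m/N})$. This proves the upper bound for large $\rho$, and increasing $C$ covers all $\rho\ge1$.

Finally, $(\mathbf T_{[n]}-\mathbf X_{[n]})\mathbf T_{[n]}^\top=\nabla_nf\,\mathbf G_{n(2)}^\top$ and $\|\mathbf G_{n(2)}\mathbf H_n^{1/2}\|=\|\mathcal T\|$. If $\Delta\le\Delta_*$, each $\mathbf H_n$ is invertible by (a), and (c) yields
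$$\Delta^2\le C\|\mathcal Y\|^2\|\nabla f\|^2,\qquad\Delta^2\le C\sum_n\|\nabla_nf\,\mathbf H_n^{-1/2}\|^2 .\tag{A.7}$$
Since $\Delta>0$, such a point is not stationary. ∎

### A.6 Proof of Theorem 3.2

In this proof, constants may also depend on $\mathcal Y^0$ and $(\bar\alpha_t)$, but not on $\theta\le1$. Let $\nu$ be the first time at which $\Delta_t>\Delta_*$. We show that, on $\{t<\nu\}$,
$$\mathbb E_t\Delta_{t+1}\le\Delta_t-u_t\Delta_t^2+v_t\tag{A.8}$$
for deterministic positive sequences with $\sum u_t=\infty$ and $\sum v_t\le C\theta^2$. For both methods we use the identity
$$\Delta_{t+1}-\Delta_t=\langle\mathcal T^t-\mathcal X,\ \mathcal T^{t+1}-\mathcal T^t\rangle+\tfrac12\|\mathcal T^{t+1}-\mathcal T^t\|^2 .$$

*TR-BRSGD.* Let $\hat{\mathbf A}$ and $\hat{\mathbf X}$ consist of the sampled rows of $\mathbf A_n$ and columns of $\mathbf X_{[n]}$, multiplied by $\sqrt{J_n/B}$. Put $\mathbf G=\mathbf G_{n(2)}$ and $\hat{\mathbf E}=\mathbf G\hat{\mathbf A}^\top-\hat{\mathbf X}$. Then
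$$\mathfrak g=\hat{\mathbf E}\hat{\mathbf A},\qquad2\langle\mathfrak g,\mathbf G\rangle=2\langle\hat{\mathbf E},\hat{\mathbf E}+\hat{\mathbf X}\rangle\ge\|\hat{\mathbf E}\|^2-\|\hat{\mathbf X}\|^2 .$$
If $\alpha_tJ\|\mathcal Y^t\|^{2N-2}\le1$, then $\alpha_t\|\hat{\mathbf A}\|^2\le1$, and so
$$\|\mathbf G-\alpha_t\mathfrak g\|^2\le\|\mathbf G\|^2+\alpha_t\|\hat{\mathbf X}\|^2\le\|\mathbf G\|^2+\alpha_tJ\|\mathcal X\|^2 .$$
For small $\theta$, induction shows that this condition always holds and that $\|\mathcal Y^t\|^2\le C\log(t+2)$.

Before time $\nu$ we thus have $\|\mathcal T^{t+1}-\mathcal T^t\|\le C\alpha_t\log^{N-1}(t+2)$. The linear term has conditional mean $-\alpha_t\|\nabla f\|^2/N$. By (A.7), inequality (A.8) holds with
$$u_t=c\alpha_t/\log(t+2),\qquad v_t=C\alpha_t^2\log^{2N-2}(t+2).$$

*TR-ScaledBRSGD.* The unfolding $\mathbf T_{[n]}$ changes by $-\alpha_t\mathfrak g\mathfrak h^{-1}\mathbf A_n^\top$. The safeguard gives
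$$\|\mathbf a_j\mathfrak h^{-1}\mathbf A_n^\top\|^2\le2\,\mathbf a_j\mathfrak h^{-1}\mathbf a_j^\top\le4\,\mathbf a_j\mathbf H_n^{-1}\mathbf a_j^\top\le4 .$$
So $\|\mathcal T^{t+1}-\mathcal T^t\|\le C\alpha_t$ before time $\nu$. By independence and $\mathfrak h^{-1}\succeq\frac12\mathbf H_n^{-1}$, the linear term has conditional mean at most
$$-\frac{\alpha_t}{2N}\sum_n\|\nabla_nf\,\mathbf H_n^{-1/2}\|^2 .$$
By (A.7), inequality (A.8) holds with $u_t=c\alpha_t$ and $v_t=C\alpha_t^2$.

*Conclusion.* The process $\Delta_{t\wedge\nu}+\sum_{i\ge t\wedge\nu}v_i$ is a nonnegative supermartingale. For small $\theta$, the maximal inequality gives
$$\mathbb P(\nu<\infty)\le(\Delta_0+C\theta^2)/\Delta_*\le\varepsilon .$$
Almost surely on $\{\nu=\infty\}$, the gaps converge. Summing (A.8) shows that $\sum u_t\Delta_t^2<\infty$ there as well, so the limit is zero. Then $\|\mathcal Y^t\|\to\infty$ by (A.6). Let $\mathcal E$ be $\{\nu=\infty\}$ with the null set removed.

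For the rate, put $e_t=\mathbb E[\Delta_t\mathbf 1_{\nu>t}]$. By (A.8) and Jensen's inequality, $e_{t+1}\le e_t-u_te_t^2+v_t$. Using
$$u_te_t^2\ge\frac{e_t}{t+1}-\frac1{4u_t(t+1)^2},$$
we obtain
$$(t+1)e_{t+1}\le te_t+\frac1{4u_t(t+1)}+(t+1)v_t .$$
For the scaled method with fixed $\theta$ and $\bar\alpha_t=(t+1)^{-2/3}$, the last two terms are $O((t+1)^{-1/3})$. Summing gives $e_t=O(t^{-1/3})$. ∎

### A.7 Proof of Theorem 3.3

*Part 1.* Put $\omega_t=\min\{1,\alpha_t^2/B\}$ and $L=L(\mathcal Y^t)$. Suppose that $\Delta_t\le\Delta_*$. Choose $n$ with $\|\mathbf A_n\|^2=L$, and a row $j$ with $\|\mathbf a_j\|^2\ge L/J$. By Lemma 3.4(a), $\|\mathbf r_j\|\ge c$. In particular, $q_j>0$.

If mode $n$ is drawn, $\mathbf T_{[n]}$ changes by $-\alpha_t$ times the mean of $B$ independent copies of
$$\mathbf Z=\mathbf r_i\mathbf a_i\mathbf A_n^\top/q_i,\qquad i\sim q.$$
This mean has second moment at least $\mathbb E\|\mathbf Z\|^2/B$. Moreover,
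$$\mathbb E\|\mathbf Z\|^2\ge\|\mathbf r_j\|^2\|\mathbf a_j\|^4/q_j\ge cL^2 .$$
Since $\|\mathcal T^{t+1}-\mathcal T^t\|^2\le4f(\mathcal Y^{t+1})+4f(\mathcal Y^t)\le4\Delta_{t+1}+C$, we get
$$\mathbb E_t\Delta_{t+1}\ge c\,\omega_tL^2-C .$$

There is consequently a constant $C_1\ge1$ such that one of the following holds at every iterate:

- $\Delta_t>\Delta_*$;
- $\Delta_t\le\Delta_*$ and $\omega_tL^2\ge C_1$, in which case $\mathbb E_t\Delta_{t+1}\ge1$;
- $\omega_tL^2<C_1$, in which case (A.6) and $N/(N-1)\le3/2$ give $\Delta_t\ge c\,\omega_t^{3/(4m)}$.

Taking expectations proves the displayed bound. If $\sum\alpha_t=\infty$, then $t^{4/3}\alpha_t\to\infty$ along some deterministic subsequence. Along it, $t^{2/m}\omega_t^{3/(4m)}\to\infty$. This proves the claim about $\mathbb E\Delta_t$.

Now let the sampling be uniform. In the second alternative, with conditional probability at least $1/(NJ^B)$, mode $n$ is drawn and all sampled indices equal $j$. Then $\|\mathcal T^{t+1}-\mathcal T^t\|\ge c\alpha_tL$, so $\Delta_{t+1}\ge1$ if $C_1$ is large enough. In every alternative, therefore, the event
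$$\max\{\Delta_t,\Delta_{t+1}\}\ge c\,\omega_t^{3/(4m)}$$
has conditional probability at least $1/(NJ^B)$. By the conditional Borel–Cantelli lemma, it almost surely occurs infinitely often along the subsequence.

*Part 2.* In one iteration, each entry moves by at most $\eta b^{-\epsilon}$, or by at most $\eta$ if $b=\epsilon=0$. Hence $\|\mathcal Y^t\|=O(t)$, and (A.6) applies.

*Part 3.* Since $\mathbf a_j^\top\mathbf a_j\preceq\mathbf H_n\preceq2(\mathfrak h+\lambda_t\mathbf I)$, we have
$$\|\mathbf a_j(\mathfrak h+\lambda_t\mathbf I)^{-1}\|^2\le\lambda_t^{-1}\,\mathbf a_j(\mathfrak h+\lambda_t\mathbf I)^{-1}\mathbf a_j^\top\le2/\lambda_t .$$
On a run with bounded objective values, each update thus has norm $O(\lambda_t^{-1/2})$. Hence $\|\mathcal Y^t\|=O(t^{1+\beta/2})$, and (A.6) applies. ∎

### A.8 Proof of Theorem 3.4

Suppose that $\Delta_t,\Delta_{t+1}\le\Delta_*$ and that only core $n$ changes. The product of the $R^2$ nonzero squared singular values of $\mathbf T_{[n]}$ equals $\det(\mathbf G_{n(2)}^\top\mathbf G_{n(2)})\det\mathbf H_n$, and $\mathbf H_n$ does not change. Singular values are Lipschitz functions of the matrix. By Lemma 3.4(a), it follows that
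$$|\Psi(\mathcal Y^{t+1})-\Psi(\mathcal Y^t)|\le C\|\mathcal T^{t+1}-\mathcal T^t\| .\tag{A.9}$$

*Part 1.* Suppose that $\Delta_t\le\varepsilon t^{-2}$ for all large $t$. By (d) and (A.9), the increments of $\Psi$ are eventually at most $C\sqrt\varepsilon/t$ in absolute value. Together with (e), this gives
$$-C\sqrt\varepsilon\log t-O(1)\le\Psi(\mathcal Y^t)\le-2D\log t+O(1).$$
Therefore $\varepsilon\ge(2D/C)^2$, which proves the lower bound.

For sharpness, pass from $g^*\cdot\mathcal Y(1/i)$ to $g^*\cdot\mathcal Y(1/(i+1))$ one core at a time, for $i=1,2,\dots$. Each intermediate tuple is $g^*g\cdot\mathcal Y(1/i)$ with $\|g-\mathrm{id}\|=O(1/i)$. Its gap is $O(i^{-2})$ by (f).

*Part 2.* An exact least squares update satisfies
$$\Delta_t-\Delta_{t+1}=\tfrac12\|\mathcal T^{t+1}-\mathcal T^t\|^2 .$$
Suppose that $\Delta_t\le\varepsilon/t$ for all large $t$. By the Cauchy–Schwarz inequality,
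$$\sum_{u=t}^{2t-1}\|\mathcal T^{u+1}-\mathcal T^u\|\le\sqrt{2t\Delta_t}\le\sqrt{2\varepsilon}.$$
By (A.9) and (e),
$$-C\sqrt\varepsilon\,i-O(1)\le\Psi(\mathcal Y^{2^i})\le-Di\log2+O(1).$$
So $\varepsilon$ is again bounded below by a positive constant.

Finally, let $\Delta_0\le\Delta_*$. The gaps are nonincreasing. The matrix $(\mathbf T_{[n]}-\mathbf X_{[n]})\mathbf T_{[n]}^\top$ is a Lipschitz function of $\mathcal T$ on bounded sets, and it vanishes immediately after core $n$ is updated. Every core is updated within $N$ iterations. By (c),
$$\Delta_t\le C\gamma(\mathcal T^t)\le C\sum_{u=t}^{t+N-1}\|\mathcal T^{u+1}-\mathcal T^u\|\le C\sqrt{\Delta_t-\Delta_{t+N}} .$$
Thus $1/\Delta_{t+N}\ge1/\Delta_t+c$, and $\Delta_t=O(1/t)$. ∎
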